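# On the Exact Reach of Finite Memory in Repeated Decision-Making under Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much memory is needed to attain minimax regret when payoffs lie in a given bounded interval and are discounted with factor $\delta$. With two actions, finite memory suffices if and only if $\delta\le(\sqrt5-1)/2$. Above this threshold the number of memory states has to grow at least linearly with time, and recalling only $m$ rounds raises maximal regret by $e^{-\Theta(m)}$. Up to the threshold an explicit rule with four rounds of memory attains minimax regret for every number $K$ of actions. One round is enough if $1+\delta+\dots+\delta^{K-1}\le\sqrt K$. These results extend, complete and at one point correct those of Schlag (2003).

JEL classification: D81, D83.

## 1 Introduction

Someone who faces the same choice again and again has to decide what to remember. A Bayesian carries along a posterior, which can become more intricate with every observation. Someone without a prior may instead look for a rule that is never far from the best action, whatever the environment. It is natural to hope that such a rule can be simple. This paper examines when that hope is justified.

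The setting is the multi-armed bandit. In each round an individual chooses one of $K$ actions, or *arms*, and receives a payoff in $[0,1]$ drawn from an unknown distribution attached to that arm. *Regret* is the discounted payoff lost by not knowing the best arm. A rule attains *minimax regret* if its largest regret is as small as possible. Berry and Fristedt (1985) established existence for two arms with binary payoffs, and Schlag (2003) did so in general.

Schlag (2003) also studies memory when there are two arms, and his are the closest results we know. He shows that one round of memory is enough for $\delta\le\sqrt2-1$. He proposes a rule with two rounds of memory for $\delta\le\gamma$, where
$$\gamma=\tfrac12(\sqrt5-1)\approx0.618 .$$
For $\delta>\gamma$ his Corollary 5 leaves an alternative: either finite memory fails, or regret has several maximizers that are not mirror images of each other. Whether a patient individual can do with finite memory thus remained open.

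Other work on memory in bandits uses different criteria. Robbins (1956), Isbell (1959) and Cover and Hellman (1970) consider long-run averages. Börgers and Morales (2004) and Geiger et al. (2021) optimize rules with limited memory against a given prior. Kobzar and Kohn (2022) study minimax regret over a finite horizon when the two means are known to sum to one.

Our central result settles the open case. For every $\delta>\gamma$, no rule with finite memory attains minimax regret with two arms. This remains true if the individual may use any finite automaton, consult a clock and randomize over automata. The result is quantitative. Exact minimax behavior through round $T$ requires order $\log T$ bits, and this order is sufficient. The price of recalling only $m$ rounds lies between two decreasing exponentials in $m$.

Next we solve the problem for $\delta\le\gamma$ and any number of arms. The individual puts the arms in a random cyclic order and moves on to the next arm unless the latest payoffs read $1$, $10$ or $1100$. This rule attains minimax regret. By our first result, $\gamma$ is the largest bound for which a finite memory statement can hold for all $K$. We also extend Schlag's single round result to $K$ arms, where it covers all $\delta\le1-1/\sqrt K$.

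The use of four rounds corrects Proposition 8 of Schlag (2003). His two round rule narrowly misses minimax regret at $\delta=\gamma$. We show that at this discount factor every time-independent behavioral rule with three rounds of memory misses it too.

The difficulty for $\delta>\gamma$ is that the worst case prior is unknown, and there are priors against which a finite automaton is optimal. We do not compute the worst case prior. We use the optimality conditions of both the individual and nature to show that the individual must distinguish long records with few failures from long records with few successes. We then adapt the potential argument that Wang (2024), building on Ajtai et al. (2022), developed for deterministic approximate counting. The exact threshold for a fixed $K\ge3$ is left open.

Sections 2 and 3 set up the model and the criterion. Section 4 states the main result and proves the lower bound on memory. Section 5 constructs the minimax rules.

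## 2 Decision Problems, Rules and Memory

A *decision problem* assigns a payoff distribution on $[0,1]$ to each of $K\ge2$ arms. Payoffs are drawn independently across rounds. The problem is *Bernoulli* if all payoffs are $0$ (*failure*) or $1$ (*success*).

It is enough to consider Bernoulli problems. A rule designed for them can be applied to any problem by treating a payoff $x$ as a success with probability $x$ and remembering only that outcome. Its performance then depends only on the means. This is the linear extension of Schlag (2003). Lower bounds for Bernoulli problems hold a fortiori for all problems. From now on a problem is a vector of means in $[0,1]^K$.

A *deterministic rule* $f$ assigns an arm to each finite binary string of past payoffs. A *history of $f$* is a finite sequence of arms and payoffs that $f$ can generate. The set $\mathcal F$ of deterministic rules is compact in the product topology. A *rule* $\phi$ is a probability measure on $\mathcal F$. It is *symmetric* if it is invariant under relabeling the arms.

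We use two notions of memory.

- The rule $f$ has *$m$ round memory through round $T$* if any two of its histories of the same length $t<T$ that agree in the last $m$ rounds are followed by the same arm.
- The rule $f$ has *$m$ states through round $T$* if, for each $t<T$, its histories of length $t$ can be given at most $m$ labels with the following property. The next arm depends only on $t$ and the label, and the next label depends only on $t$, the label and the next payoff.

We omit "through round $T$" if the property holds for all $T$. A rule $\phi$ has one of these properties if $\phi$-almost every $f$ has it.

Both notions allow dependence on time. They also cover behavioral rules and automata that randomize as they go, because all random numbers can be drawn in advance.

## 3 Selection

Fix $\delta\in(0,1)$ and write
$$\eta=1-\delta,\qquad \rho=\delta/\eta .$$
If $c_t$ is the arm used in round $t$, the *regret* of $\phi$ in problem $\pi$ is
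$$L_\phi(\pi)=\eta\sum_{t\ge1}\delta^{t-1}\,E\big[\max_i\pi_i-\pi_{c_t}\big].$$
Because of discounting, $L_f(\pi)$ is jointly continuous in $f$ and $\pi$. Let $V=\min_\phi\max_\pi L_\phi(\pi)$. A rule *attains minimax regret* if its maximal regret equals $V$. A prior $Q$ is a *worst case prior* if $\int L_f\,dQ\ge V$ for all $f$. We write $Q_0$ for the prior under which one uniformly chosen arm has mean $1$ and the others have mean $0$.

With two arms we call them $a$ and $b$ and denote their means by $p$ and $q$. We use the following known fact (Berry and Fristedt, 1985; Schlag, 2003, Proposition 1). *For $K=2$ there exist a symmetric rule $\phi^*$ that attains minimax regret and a symmetric worst case prior $Q$ on $[0,1]^2$.*

Fix such a pair. Put $R(f)=\int L_f\,dQ$ and call $f$ *optimal* if $R(f)=V$. Since $L_{\phi^*}\le V\le R(f)$ for all $f$, it follows that $\phi^*$-almost every $f$ is optimal and that $L_{\phi^*}=V$ on the support of $Q$. In particular,
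$$|p-q|\ge V\quad\text{on the support of }Q. \tag{1}$$

For $p>q$, let $M_\phi(p,q)$ be the expected discounted number of uses of the worse arm, with weight $\delta^{t-1}$ on round $t$, summed over the two problems $(p,q)$ and $(q,p)$. Then
$$L_\phi(p,q)+L_\phi(q,p)=\eta\,(p-q)\,M_\phi(p,q). \tag{2}$$

## 4 General Results

The following is our main result. Let
$$B=\frac{1+\delta+\dots+\delta^{K-1}}{K}.$$

**Proposition 1** *(i) Let $K\ge2$. If $\delta\le\gamma$, then a rule with four round memory attains minimax regret. If $1+\delta+\dots+\delta^{K-1}\le\sqrt K$, then a rule with single round memory does. In both cases $V=1-B$ and $Q_0$ is a worst case prior.*

*(ii) Let $K=2$ and $\delta>\gamma$. There is an integer $C=C(\delta)$ such that, for every $m\ge1$, each rule $\phi$ with $m$ round memory or $m$ states through round $Cm$ satisfies*
$$\max_{p,q}L_\phi(p,q)\ge V+e^{-Cm}.$$
*Moreover, every rule that attains minimax regret puts positive probability on deterministic rules that have neither $m$ round memory nor $m$ states for any $m$.*

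Part (ii) is proved in this section and part (i) in Section 5. We first draw the consequences for two arms.

**Corollary 2** *Let $K=2$. Minimax regret can be attained with finitely many rounds of memory, or with finitely many states, if and only if $\delta\le\gamma$. For $\delta>\gamma$:*

*(i) The infimum $V_m$ of maximal regret over rules with $m$ round memory satisfies $e^{-Cm}\le V_m-V\le\delta^{m+1}$.*

*(ii) The least number of states through round $T$ among rules that attain minimax regret lies between $T/C$ and $T^3$.*

**Proof.** Everything except the two upper bounds follows from Proposition 1. For (i), follow $\phi^*$ for $m+1$ rounds and use $a$ afterwards.

For (ii) we use the standard sufficiency argument. Let $n$ be the vector that counts the successes and failures of each arm. Let $W(n,c)$ be the sum, over histories $h$ with counts $n$, of the $\phi^*$-probability that $h$ is a history of $f$ and is followed by $c$. The likelihood of a history depends only on its counts, so regret depends on the rule only through $W$.

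Consider the rule that chooses $c$ at counts $n$ with probability proportional to $W(n,c)$. By induction on the length of the history it has the same $W$, so it attains minimax regret. At each length $t<T$ there are $\binom{t+3}{3}\le T^3$ count vectors. ■

### 4.1 Preliminary Bounds

A *run rule* puts the arms in a uniformly random order and goes through them cyclically. Each visit to an arm is a *run*. Its length $\tau\ge1$ is determined by a fixed stopping rule applied to the payoffs of that run. Let $G(p)=E[\delta^\tau]$ when the arm has mean $p$, with $\delta^\infty=0$.

A run on an arm with mean $q$ takes up discounted time $(1-G(q))/\eta$, measured from its start. For two arms with $p\ge q$, summing over runs gives
$$L(p,q)=(p-q)\,\frac{(1+G(p))(1-G(q))}{2\,(1-G(p)G(q))}. \tag{3}$$

Two stopping rules will be used repeatedly. Stopping at the first failure (Robbins, 1952) gives
$$G(p)=\frac{\delta(1-p)}{1-\delta p},\qquad\text{so that}\qquad(1-p)(1-G(p))\le\eta. \tag{4}$$
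Stopping when failures first outnumber successes is the linear automaton of Tsetlin (1961) with unlimited depth. We denote its transform by $g$. It is nonincreasing in $p$ and satisfies
$$g=\delta(1-p)+\delta p\,g^2,\qquad 0\le g\le\delta. \tag{5}$$

For the rest of Section 4 let $K=2$. Call $f$ *balanced* if, as long as all payoffs are failures, it uses each arm once in rounds $2j+1$ and $2j+2$, for every $j\ge0$. For $w\in(0,1)$ write $\varepsilon=1-w$ and
$$A(w)=\frac{1+\delta\varepsilon}{1-\delta^2\varepsilon}.$$
Direct calculation gives
$$wA-1=\frac{\varepsilon(\delta+\delta^2-1-\delta\varepsilon)}{1-\delta^2\varepsilon},\qquad \frac{d(wA)}{dw}=\frac{1-\delta-\delta^2+2\delta\varepsilon-\delta^3\varepsilon^2}{(1-\delta^2\varepsilon)^2}. \tag{6}$$

**Lemma 3** *The rounds before the first success contribute at least $A(w)$ to $M_f(w,0)$. Equality holds if and only if $f$ is balanced.*

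**Proof.** Let $t_j^c\le\infty$ be the number of rounds preceding the $(j+1)$th use of $c$ when all payoffs are failures. Put $S_c=\sum_{j\ge0}\varepsilon^j\delta^{t_j^c}$.

Suppose $c$ is the better arm. Its uses up to and including the first success have expected weight $S_c$. The rounds after that success have expected weight $w\rho S_c$. The contribution in question is therefore $2/\eta-(1+w\rho)(S_a+S_b)$.

The finite $t_j^c$ are distinct, so $\sum_{j\le J}(\delta^{t_j^a}+\delta^{t_j^b})\le\sum_{t\le2J+1}\delta^t$ for each $J$. Equality holds for all $J$ exactly when $f$ is balanced. Multiplying by $w\varepsilon^J$ and summing gives $S_a+S_b\le(1+\delta)/(1-\delta^2\varepsilon)$. Substituting this bound yields $A(w)$. ■

Call $f$ *$N$-loyal* if, after a success in round one, it keeps its first arm for $N$ more rounds whatever happens. Call it *loyal* if this holds for all $N$.

**Lemma 4** *Let $\delta>\gamma$. Then $\eta/2<V<1/(8\delta)$. Moreover, there are $N$ and $\xi>0$ such that every rule with maximal regret at most $V+\xi$ puts probability at least $\xi$ on deterministic rules that are not $N$-loyal.*

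**Proof.** By (2) and Lemma 3, $V\ge\frac\eta2wA(w)$. By (6) this exceeds $\eta/2$ for small $\varepsilon$.

For the upper bound use the run rule with transform $g$. Let $p\ge q$, $\alpha=g(p)$, $\beta=g(q)$ and $r=(\beta-\alpha)/(1-\alpha\beta)\ge0$. By (5), $p=(\delta-\alpha)/(\delta(1-\alpha^2))$, and likewise for $q$. Inserting this in (3) gives
$$2\delta L=\frac{(\beta-\alpha)(1+\alpha\beta-\delta\alpha-\delta\beta)}{(1-\alpha)(1+\beta)(1-\alpha\beta)}=\frac r{1+r}\left(1-\delta r-\frac{2\alpha(\delta-\beta)}{1-\alpha\beta}\right)\le\frac{r(1-\delta r)}{1+r}.$$
The last expression is below $1/4$, because $4\delta r^2-3r+1>0$ when $\delta>9/16$. The maximum of $L$ is attained, so $V<1/(8\delta)$.

Let $v=1-1/(2\delta)$. The average regret of an $N$-loyal rule over $(1,v)$ and $(v,1)$ is at least
$$\tfrac12(1-v)\big(\eta+v\delta(1-\delta^N)\big)\ge U:=\frac1{8\delta}-\delta^N .$$
Choose $N$ with $U>V$, and then $\xi>0$ with $(1-\xi)U>V+\xi$. ■

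### 4.2 Necessary Memory in Two-Armed Bandits

Assume $\delta>\gamma$ throughout this subsection. For a history $h$ with $s_c$ successes and $k_c$ failures of arm $c$, define
$$\ell_h=p^{s_a}(1-p)^{k_a}q^{s_b}(1-q)^{k_b},\qquad r_a(h)=\int(q-p)^+\ell_h\,dQ,\qquad r_b(h)=\int(p-q)^+\ell_h\,dQ.$$
Then $R(f)=\eta\sum_h\delta^{|h|}r_{f(h)}(h)$, where the sum is over the histories of $f$.

Suppose $f$ chooses $b$ after its history $h$. Compare $f$ with the rule that instead uses $a$ forever after $h$. The latter has expected regret at least $V$ under $Q$, so
$$R(f)\ge V+\delta^{|h|}\big(\eta\,r_b(h)-r_a(h)\big). \tag{7}$$
The same holds with the arms interchanged.

Let $\mu_a^h$ and $\mu_b^h$ be the marginals on the $p$-axis of the measures $(q-p)^+\ell_h\,dQ$ and $(p-q)^+\ell_h\,dQ$. We call $h$ a *probe for $a$* if both of the following hold:

- **(P1)** $\mu_a^h((p^*,1])=0<\mu_b^h((p^*,1))$ for some $p^*\in[0,1]$.
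- **(P2)** $\mu_b^h([0,p_*))=0<\mu_a^h((0,p_*))$ for some $p_*\in[0,1]$.

Thus, after a probe, learning that $p$ is high shows that $a$ is better, and learning that $p$ is low shows that $b$ is better. Probes for $b$ are defined symmetrically. For a binary word $z$, let $hz$ denote $h$ followed by uses of $a$ with payoffs $z$.

**Lemma 5** *If $h$ satisfies (P1), there are $\theta,\kappa\in(0,1)$ and $n_0$ with the following property. Whenever $z$ has length $n\ge n_0$ and at most $\theta n$ zeros, and $hz$ is a history of $f$ that is followed by $b$, we have $R(f)\ge V+\kappa^n$. If $h$ satisfies (P2), the same holds with "ones" in place of "zeros" and "followed by $a$" in place of "followed by $b$".*

We refer to such a choice as a *mistake*. Optimal rules make no mistakes.

**Proof.** Choose $p^*<x\le y<1$ with $\mu_b^h([x,y])>0$. Then $r_b(hz)\ge\mu_b^h([x,y])\,(x(1-y))^n$. If $z$ has at most $\theta n$ zeros, then
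$$\frac{r_a(hz)}{r_b(hz)}\le\frac{1}{\mu_b^h([x,y])}\Big((p^*/x)^{1-\theta}(1-y)^{-\theta}\Big)^n .$$
For small $\theta$ and large $n$ this is at most $\eta/2$. Now apply (7). For (P2), interchange $p$ with $1-p$ and $\mu_a^h$ with $\mu_b^h$. ■

The next lemma shows that small memory forces an early mistake. The argument for states is an adaptation of that in Wang (2024, Section 2.2).

**Lemma 6** *Let $h$ be a probe for $a$. There are $n_0$ and $C$ such that the following holds for all $m\ge1$. If $h1^{n_0}$ is a history of $f$, and $f$ has $m$ round memory or $m$ states through round $Cm$, then $R(f)\ge V+e^{-Cm}$.*

**Proof.** Take $\theta,\kappa,n_0$ that serve for both parts of Lemma 5. Put
$$X=\lceil2m/\theta\rceil,\qquad n=\max\{n_0,\lceil X/\theta\rceil\},\qquad J=\lceil2n/\theta\rceil .$$
Since $n+J=O(m)$, we can choose $C$ so that $|h|+n+J<Cm$ and $\kappa^{n+J}\ge e^{-Cm}$ for all $m$. It suffices to show that $f$ makes a mistake at some $hz$ with $|z|\le n+J$. Suppose it does not.

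Call a word $z$ of length at most $J$ *alive* if $h1^nz$ is a history of $f$ and is followed by $a$. The absence of mistakes has two consequences.

(a) Every word of length at most $J$ with at most $X$ zeros is alive, because $X\le\theta n$.

(b) An alive word of length $J$ has fewer than $(1-\theta)(n+J)\le(1-\theta/2)J$ zeros.

Suppose $f$ has $m$ round memory. Then $0^j$ is alive for all $j\le J$. For $j\le m$ this is (a). For larger $j$ it follows by induction, comparing $0^j$ with the alive word $1^{j-m}0^m$. This contradicts (b).

Suppose $f$ has $m$ states. Give each alive word $z$ the label of $h1^nz$. For $0\le x\le X$, let $k_j(x)$ be the largest number of zeros in an alive word of length $j$ that shares its label with some word of length $j$ having at most $x$ zeros. The function $k_j$ is nondecreasing and takes at most $m$ values.

If two words share a label, so do their extensions by a common symbol, and one extension is alive if the other is. Appending $1$ or $0$ and using (a), we obtain
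$$k_{j+1}(x)\ge\max\{k_j(x),\;k_j(x-1)+1\}\qquad(1\le x\le X,\ j<J).$$
We have $k_j(x-1)=k_j(x)$ for all but at most $m-1$ of these $x$. Hence
$$\sum_{x=1}^Xk_J(x)\ge J(X-m+1)>(1-\theta/2)JX,$$
which again contradicts (b). ■

It remains to show that optimal rules reach a probe. The argument depends on whether $Q$ puts mass on problems in which both arms are random.

**Lemma 7** *Suppose $Q((0,1)^2)>0$. Every optimal rule that is not loyal has a history which is a probe for $a$ and after which it keeps $a$ as long as $a$ succeeds.*

**Proof.** The restriction of $Q$ to $(0,1)^2$ has two equal marginals. Let $p_0$ and $p_1$ be the least and greatest points of their support. By (1), almost every interior point with $p>p_1-V$ has $q<p$, and almost every interior point with $p<p_0+V$ has $q>p$. Both sets have positive mass.

If $h$ contains a success of $a$ and a failure of $b$, then $(q-p)^+\ell_h$ vanishes on the boundary of the square. So (P1) holds with $p^*=p_1-V$. Likewise, if $h$ contains a failure of $a$ and a success of $b$, then (P2) holds with $p_*=p_0+V$. By Lemma 5 and symmetry we obtain:

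$(*)$ Once one arm has succeeded, an optimal rule does not keep the other arm forever while that arm only fails.

Let $f$ be optimal and not loyal. Then $f$ has a history in which both arms have succeeded. Continue this history with failures. By $(*)$ we reach a history in which both arms have also failed. Every extension of it is a probe for $a$.

From there on let $a$ always succeed and $b$ always fail. It suffices to show that $b$ is used only finitely often. If not, then by $(*)$ both arms are used infinitely often, so $i=s_a-s_b$ and $j=k_b-k_a$ both tend to infinity. For $i,j\ge0$ and interior points with $p-q\ge V$,
$$\frac{\ell_h(q,p)}{\ell_h(p,q)}=\Big(\frac qp\Big)^i\Big(\frac{1-p}{1-q}\Big)^j\le(1-V)^{i+j}.$$
By symmetry of $Q$, $r_a(h)\le(1-V)^{i+j}r_b(h)$, where $r_b(h)>0$. By (7), $f$ eventually uses only $a$. This is a contradiction. ■

On the boundary we also need the optimality of nature's choice.

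**Lemma 8** *Suppose $Q((0,1)^2)=0$. Then the empty history is a probe for both arms, and every optimal rule keeps its first arm as long as that arm succeeds.*

**Proof.** Let $E_0$ consist of the problems $(w,0)$ and $(0,w)$ with $0<w<1$. Let $E_1$ consist of the problems $(1,v)$ and $(v,1)$ with $0<v<1$. By (1), $Q$ is concentrated on $E_0\cup E_1\cup\{(1,0),(0,1)\}$. Our aim is to show that $v<1/2<w$ on its support.

*Step 1: both $E_0$ and $E_1$ have positive mass.* If $Q(E_0)=0$, then by (3) and (4) stopping at the first failure has expected regret at most $\eta/2$ under $Q$. This contradicts Lemma 4.

Now suppose $Q(E_1)=0$. Let $h$ be a history in which only $a$ has been used and has succeeded at least once. Then $r_a(h)=0<r_b(h)$. By (7) and symmetry every optimal rule is loyal, which contradicts Lemma 4 applied to $\phi^*$.

*Step 2: three properties of an optimal rule $f$.*

(A) *Suppose $c$ has succeeded and the other arm $c'$ has failed. If $c'$ has never succeeded, or if $c$ has never failed, then $f$ chooses $c$.*

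Indeed $r_c(h)=0$, while $r_{c'}(h)>0$ by Step 1. So (7) applies.

(B) *$f$ is balanced.*

Otherwise modify $f$ after a failure in round one, so that it alternates until the first success and then keeps the successful arm. Outside $E_0$ this continuation has no regret, $Q$-almost surely. On each pair $(w,0),(0,w)$ the change strictly lowers total regret, by Lemma 3. This contradicts optimality.

(C) *$f$ does not leave its first arm before that arm has failed.*

Suppose $f$ starts with $a$ and first uses $b$ after $s\ge1$ successes and no failure. Replace the continuation by the following one: keep $a$ until it fails, try $b$ once, and then use $b$ forever if it succeeded and $a$ forever if not.

In $(w,0)$, with $0<w\le1$, the new continuation uses $b$ at most once and later than $f$ does. It is thus strictly better. In $(0,w)$ the history does not occur.

To $M(1,v)$ the new continuation contributes $\sum_{t\ge s}\delta^tv^t$. The old one contributes at least as much. To see this, consider the history of $f$ that consists of $t\ge s$ successes. The arm chosen next has had $i\le t$ of them. In the problem where that arm has mean $v$ and the other has mean $1$, this history has probability $v^i\ge v^t$. Since $Q(E_0)>0$, the replacement lowers $R$, a contradiction.

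This proves the second claim of the lemma.

*Step 3: the regret of $\phi^*$.* Write $M=M_{\phi^*}$. By symmetry, $M(p,q)$ is the discounted number of uses of $b$ in $(p,q)$, summed over the two possible first arms. By (2), each support point of $Q$ with $p>q$ maximizes $(p-q)M(p,q)$.

Let $\tau$ be the number of rounds before $\phi^*$ first changes arms. When the first arm has mean $p$, put
$$G(p)=E[\delta^\tau],\qquad H(p)=E[\delta^\tau;\ \text{the first payoff is }1].$$
By (A)–(C),
$$M(1,v)=\frac{1-G(v)}\eta,\qquad M(w,0)=A(w)+H(w),\qquad H(w)\le\frac{\delta^2w\varepsilon}{1-\delta w}. \tag{8}$$
Moreover, for $0\le q<w<1$,
$$M(w,q)\ge\underline M(q):=\frac{(1+\delta\varepsilon)(1+q\rho)}{1-\delta^2\varepsilon(1-q)}-q\delta\rho(1-\delta\varepsilon)+(1+\delta q)H(w), \tag{9}$$
with equality at $q=0$.

To see (9), first consider a symmetric balanced rule that keeps the first successful arm forever. It reaches the $(j+1)$th pair of rounds without a success with probability $(\varepsilon(1-q))^j$. The two orders within that pair contribute $\delta^{2j}(1+q\rho)$ and $\delta^{2j}\delta\varepsilon(1+q\rho)$. Summing over $j$ gives the first term. By (A) and (B), $\phi^*$ differs from such a rule only after a success in round one.

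If that success is on $b$, then $\tau\ge2$. If $a$ fails when first tried, $b$ is kept forever afterwards by (A). So the weight $\rho$ is replaced by at least
$$\sum_{t=1}^{\tau-1}\delta^t+\varepsilon\delta^\tau\rho\ \ge\ \delta+\varepsilon\delta^2\rho\ =\ \rho-\delta\rho(1-\delta\varepsilon),$$
since the left side increases in $\tau$. This gives the second term.

If that success is on $a$, then $b$ is tried after $\tau$ rounds. By (A) and (C) it is used again if it succeeds. This gives the third term.

Finally, $G$ and $H$ may be differentiated term by term on $(0,1)$ because of discounting. Let $s$ and $k$ be the numbers of successes and failures in the first $\tau$ rounds. Then
$$\frac d{dv}\big[(1-v)(1-G(v))\big]=-1+E\Big[\delta^\tau\Big(1+k-s\,\frac{1-v}v\Big)\Big], \tag{10}$$
$$(wH)'=E\Big[\delta^\tau\Big(1+s-k\,\frac w\varepsilon\Big);\ \text{the first payoff is }1\Big]. \tag{11}$$
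At a support point $(1,v)\in E_1$, expression (10) vanishes. At a support point $(w,0)\in E_0$, we have $(wA)'+(wH)'=0$.

*Step 4: each support point $(w,0)\in E_0$ has $w>\min\{1/2,\,2/\rho\}$.* Suppose not. Then $\varepsilon\ge1/2$, $\rho w\le2$ and $\delta w\le2/5$.

Let $Z_t$ be $w/\varepsilon$ times the number of failures, minus the number of successes, in rounds $2,\dots,t+1$ of the first arm. Its increments have mean $0$ and variance $w/\varepsilon$. Hence $\delta^tZ_t^2+(w/\varepsilon)\sum_{i>t}\delta^i$ is a nonnegative supermartingale with initial value $\rho w/\varepsilon\le4$. Using (11), the inequality $Z-2\le Z^2/8$ and optional stopping, we get
$$-(wH)'=\delta w\,E\big[\delta^{\tau-1}(Z_{\tau-1}-2)\,\big|\,\text{the first payoff is }1\big]\le\frac{\delta w}2\le\frac15 .$$

On the other hand $(wA)'>1/5$. If $\delta\le4/5$, its numerator in (6) increases in $\varepsilon$, so it is at least $1-\delta^2-\delta^3/4\ge0.232$. If $\delta\ge4/5$, we use $\delta w\le2\eta\le2/5$. The numerator then equals
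$$(1-\delta^2)(1+\delta-2\delta w)-\delta^3w^2\ge1.8\eta-0.8\eta=\eta,$$
and $1-\delta^2\varepsilon\le4\eta$. So $(wA)'\ge1/(16\eta)\ge5/16$. In both cases $(wA)'+(wH)'>0$, a contradiction.

*Step 5: $\delta<4/5$.* Suppose $\delta\ge4/5$ and let $(w,0)\in E_0$ be a support point. By Step 4, $\rho w>2$.

First suppose $\varepsilon\le2\eta^2$. By (C), $k\ge1$ in (11), so $1+s-kw/\varepsilon\le\tau-w/\varepsilon$. Since $\delta\le e^{-\eta}$,
$$(wH)'\le\sup_t e^{-\eta t}\Big(t-\frac w\varepsilon\Big)=\frac{e^{-1-\eta w/\varepsilon}}\eta\le\frac{e^{-1+\eta-1/(2\eta)}}\eta\le5e^{-3.3}<0.2 .$$
Here we used that the last expression in $\eta$ increases on $(0,1/5]$. By (6), $(wA)'\le1-\delta-\delta^2+2\varepsilon\le-0.28$. The sum of the two derivatives is negative, which is impossible. Hence $\varepsilon>2\eta^2$.

By (9), $(w-q)\underline M(q)$ is maximal at $q=0$, so $w\underline M'(0)\le\underline M(0)$. This says
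$$w\Big(A\rho-\frac{A\delta^2\varepsilon}{1-\delta^2\varepsilon}-\delta\rho(1-\delta\varepsilon)\Big)-A\le(1-\delta w)H\le\delta^2w\varepsilon,$$
where the last inequality is from (8). Use $\delta\rho(1-\delta\varepsilon)=\delta\rho w+\delta^2\varepsilon$, divide by $A$ and put $u=w/A$. We obtain
$$\Phi:=\rho w(1-\delta u)-1-\frac{\delta^2\varepsilon w}{1-\delta^2\varepsilon}-2\delta^2\varepsilon u\le0 .$$
We show that in fact $\Phi>0$.

If $w\le1/2$, then $A\ge1.4/0.68>2$ and so $u<w/2$. With $z=\rho w>2$ we have
$$\frac{\delta^2w}{1-\delta^2\varepsilon}=\frac{\delta z}{1+\delta+\delta z}\le\frac z{2+z}\le\frac z4 .$$
Hence
$$\Phi>z\Big(1-\frac w2-\frac\varepsilon4\Big)-1-\varepsilon w\ge\varepsilon\Big(\frac12-w\Big)\ge0 .$$

If $w\ge1/2$, then $wA\ge1$ by (6), and so $u\le w^2$. We also have $w\le1-\delta^2\varepsilon$ and $\rho w(1-\delta w^2)=\delta w+\delta^2w\varepsilon(1+w)/\eta$. Therefore
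$$\frac{\eta\,\Phi}{\delta^2\varepsilon}\ge w(1+w)-\frac{\eta^2}{\delta^2\varepsilon}-\frac\eta\delta-\eta-2\eta w^2\ge w+0.6w^2-0.45-\frac{25}{16}\,\frac{\eta^2}\varepsilon .$$
For $w\ge0.85$ the right side is at least $0.8335-25/32>0$, because $\varepsilon>2\eta^2$. For $1/2\le w\le0.85$ it is at least $w-0.3-1/(16\varepsilon)$. This is positive because the concave function $(1-w)(w-0.3)$ exceeds $1/16$ at both endpoints. So $\Phi>0$ in all cases, a contradiction.

*Step 6: each support point $(1,v)\in E_1$ has $v<1/2$.* Let $v\ge1/2$. Let $Y_t$ be the value of $1+k-s(1-v)/v$ after $t$ uses of the first arm. Its increments have mean $0$ and lie in $[-1,1]$.

Let $\psi$ be the piecewise linear function with $\psi(n)=2^{n-1}$ at all integers $n$. It is positive and convex, with $\psi(y)\ge y$ and $\psi(y+1)=2\psi(y)$. By convexity,
$$E[\psi(Y_{t+1})\mid Y_0,\dots,Y_t]\le\tfrac12\big(\psi(Y_t+1)+\psi(Y_t-1)\big)=\tfrac54\psi(Y_t).$$
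By Step 5, $\delta^t\psi(Y_t)$ is a nonnegative supermartingale. Since $\tau\ge1$ and $Y_0=1$, we get $E[\delta^\tau Y_\tau]\le5\delta/4<1$. So (10) is negative, and $(1,v)$ is not a support point.

By Steps 4 and 5, every support point $(w,0)\in E_0$ has $w>1/2$. Together with Steps 1 and 6, this gives (P1) and (P2) at the empty history with $p^*=p_*=1/2$. ■

**Proof of Proposition 1(ii).** Take $N$ and $\xi$ from Lemma 4. Let $\mathcal F_N$ be the compact set of deterministic rules that are not $N$-loyal. We claim that each $f\in\mathcal F_N$ has a neighborhood and a constant $C_f$ such that, for all $f'$ in that neighborhood and all $m\ge1$,
$$f'\text{ has $m$ round memory or $m$ states through round }C_fm\quad\Longrightarrow\quad R(f')\ge V+e^{-C_fm}. \tag{12}$$

If $f$ is not optimal, this follows from the continuity of $R$. If $f$ is optimal, then by Lemmas 7 and 8 it reaches a probe $h$, say for $a$, such that $h1^n$ is a history of $f$ for all $n$. The rules that have $h1^{n_0}$ as a history form a neighborhood of $f$, and Lemma 6 applies to them.

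Implication (12) remains true when the constant is increased. By compactness, a single constant $C_1$ therefore serves for all of $\mathcal F_N$.

Let $\phi$ have $m$ round memory or $m$ states through round $C_1m$. Either its maximal regret exceeds $V+\xi$, or $\phi(\mathcal F_N)\ge\xi$. In the second case
$$\max L_\phi\ge\int R\,d\phi\ge V+\xi e^{-C_1m}.$$
Any integer $C\ge C_1+\log(1/\xi)$ gives the first statement.

Finally, if $\phi$ attains minimax regret, then $\phi(\mathcal F_N)\ge\xi$ and $\phi$-almost every rule is optimal. By (12), no optimal rule in $\mathcal F_N$ has $m$ round memory or $m$ states for any $m$. ■

## 5 Rules attaining minimax regret in multi-armed bandits

We return to general $K\ge2$ and write $d=\delta^{K-1}$. For run rules, the search over $[0,1]^K$ reduces to two inequalities in one variable.

**Lemma 9** *Consider a run rule with $G(0)=\delta$ and*
$$(1-q)(1-G(q))\le\eta\quad\text{for all }q\in[0,1]. \tag{13}$$
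*Its maximal regret equals $1-B$ if and only if*
$$B(1-d)\,\frac{p\,G(p)}{1-d\,G(p)}\le(1-p)(1-B)\quad\text{for all }p\in[0,1]. \tag{14}$$
*In that case it attains minimax regret and $Q_0$ is a worst case prior.*

**Proof.** Under $Q_0$, a deterministic rule can use the good arm in round $t$ only if that arm appears in the first $t$ rounds of its history of failures. This has probability at most $\min\{t,K\}/K$. Since $\eta\sum_t\delta^{t-1}\min\{t,K\}/K=B$, every rule has expected regret at least $1-B$ under $Q_0$.

Now fix the order of the arms and a problem whose best mean is $p$. Single out one best arm. A run on another arm, with mean $q$, contributes to regret the amount $(p-q)(1-G(q))$, multiplied by the transforms of all earlier runs. By (13),
$$(p-q)(1-G(q))\le p(1-q)(1-G(q))\le p\eta=p(1-G(0)).$$
Also $G(q)\le\delta=G(0)$. Hence regret does not decrease when all other means are replaced by $0$.

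In the resulting problem, if the best arm is in position $i+1$, it receives the share $\delta^i(1-G(p))/(1-dG(p))$ of discounted time. Averaging over $i=0,\dots,K-1$, regret equals
$$p\left(1-B\,\frac{1-G(p)}{1-dG(p)}\right)=p(1-B)+B(1-d)\,\frac{p\,G(p)}{1-dG(p)} .$$
This is at most $1-B$ for all $p$ exactly when (14) holds. ■

### 5.1 Single round memory

**Proposition 10** *The run rule that stops at the first failure has maximal regret $1-B$ if and only if $1+\delta+\dots+\delta^{K-1}\le\sqrt K$. It then attains minimax regret.*

For $K=2$ the condition is the bound $\delta\le\sqrt2-1$ of Schlag (2003). In general it holds whenever $\delta\le1-1/\sqrt K$. So for any given discount factor, one round of memory suffices if there are enough arms.

**Proof.** Condition (13) holds by (4). For $p<1$, inserting (4) in (14) and dividing by $1-p$ gives
$$\frac{B(\delta-\delta^K)\,p}{\eta+(\delta-\delta^K)(1-p)}\le1-B .$$
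The left side increases in $p$. So (14) is equivalent to $B(\delta-\delta^K)/\eta\le1-B$. This is $B(1-\delta^K)/\eta\le1$, that is, $KB^2\le1$. Apply Lemma 9. ■

### 5.2 Four round memory

**Proposition 11** *Consider the rule that goes cyclically through the arms in a uniformly random order and keeps the current arm exactly when the sequence of past payoffs ends in $1$, $10$ or $1100$. For every $K\ge2$ and $\delta\le\gamma$ it attains minimax regret, and $V=1-B$.*

Together with Lemma 9 and Proposition 10, this proves Proposition 1(i).

**Proof.** The rule never switches in the middle of one of the three patterns, so it is a run rule. A run is either a single failure or a sequence of blocks. Each block except the last is $10$, $1^j0$ or $1^j00$ with $j\ge2$. The last block is $100$ or $1^j000$ with $j\ge2$. With $x=\delta p$ and $y=\delta(1-p)$, summing over these sequences gives
$$G(p)=y+\frac{xy^2(1-x+xy)}{1-x-xy-x^2y^2}.$$
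We claim that (13) holds and that
$$G(p)\le\frac{1-p}{\delta+p}. \tag{15}$$
Both $G$ and $(1-G)/\eta=E\sum_{t<\tau}\delta^t$ are nondecreasing in $\delta$. So it suffices to prove the two claims at $\delta=\gamma$, where $\eta=\gamma^2$ and $\gamma^3=2\gamma-1$.

At $\delta=\gamma$ the right side of (15) is $y/(1-y)$. After clearing denominators, (15) follows from $(1-x)^2\ge2x^2y$. This holds because $(1-x)^2=(\gamma^2+y)^2\ge4\gamma^2y$ and $x\le\gamma$.

At $\delta=\gamma$ condition (13) is trivial for $q\ge\gamma$. For $q<\gamma$ it says $G(q)\ge z_0$, where $z_0=(\gamma-q)/(1-q)\in(0,1)$. While a run continues, none of its blocks contains more failures than successes. The run therefore ends no later than the first time failures outnumber successes, so $G\ge g$.

By (5), the convex function $P(z)=\gamma qz^2-z+\gamma(1-q)$ vanishes at $g(q)$. Since $P(1)<0$, it is negative on $(g(q),1]$. But
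$$(1-q)^2P(z_0)=q^2(2\gamma-1)(1-\gamma)\ge0 .$$
Hence $z_0\le g(q)\le G(q)$, which proves (13).

It remains to verify (14) for $\delta\le\gamma$. From (15) and $d\le\delta$,
$$\frac{pG(p)}{1-dG(p)}\le\frac{1-p}{1+\delta}.$$
So it suffices to show $B(1-d)\le(1+\delta)(1-B)$, that is, $B(2+\delta-d)\le1+\delta$. Convexity of $i\mapsto\delta^i$ gives $B\le(1+d)/2$, and
$$(1+d)(2+\delta-d)=2(1+\delta)-(\delta-d)(1-d)\le2(1+\delta).$$
Apply Lemma 9. ■

### 5.3 Three round memory

Proposition 8 of Schlag (2003) states that a particular two round rule attains minimax regret for all $\delta\le\gamma$. However, at $\delta=\gamma$ and means $(0.9,0)$, the regret formula in its proof gives $0.19132\ldots$, whereas $V=(1-\gamma)/2=0.19098\ldots$. His conclusion that $Q_0$ is a worst case prior for $\delta\le\gamma$ remains valid, by Proposition 1(i). We now show that the fourth round cannot be spared within the following natural class.

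Call a behavioral rule *time-independent with three round memory* if, from round four on, its choice probabilities are a fixed function of the last three arms and payoffs.

**Proposition 12** *For $K=2$ and $\delta=\gamma$, no time-independent behavioral rule with three round memory attains minimax regret.*

**Proof.** Suppose such a rule attains $V=\eta/2$. By (2), $(p-q)M(p,q)\le1$ for all $p>q$.

In the problems $(1,0)$ and $(0,1)$, the first round alone causes total regret $\eta$. Hence each arm is used first with probability $1/2$. Moreover, the rule stays after a success in round one and switches after a failure in round one.

Let $x$ be the probability of switching when the first arm has yielded $10$, averaged over the two first arms. By Lemma 3, $M(w,0)\ge A(w)+x\gamma^2w\varepsilon$. Since
$$A(w)=1+\varepsilon+\gamma^2\varepsilon^2+O(\varepsilon^3),\qquad \frac1w=1+\varepsilon+\varepsilon^2+O(\varepsilon^3),$$
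we must have $x=0$.

Let $y$ be the average probability of staying when the first arm has yielded $100$. Then
$$M(1,v)\ge1+\gamma v+\gamma^2v(1-v)+y\gamma^3v(1-v)^2=1+(1+y\gamma^3)v+O(v^2).$$
Comparison with $1/(1-v)$ gives $y=0$. By time independence, the rule switches whenever one arm has yielded $100$ in the last three rounds.

Return to the problems $(w,0)$ and $(0,w)$, and suppose the first success occurs in round $j$. With probability $w^i\varepsilon^2$ the next payoffs of the better arm are $1^i00$. In that case the worse arm is used in one of the rounds $j+1,\dots,j+i+3$. These events are disjoint for $i\ge0$. The sum of $E[\gamma^j]$ over the two problems is at least $w(\gamma+\gamma^2)=w$. Together with Lemma 3 this gives
$$M(w,0)\ge A(w)+\frac{w\gamma^2\varepsilon^2}{1-\gamma w}=1+\varepsilon+(1+\gamma^2)\varepsilon^2+O(\varepsilon^3).$$
This exceeds $1/w$ for small $\varepsilon$, a contradiction. ■
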